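\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inn}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Rigidity Threshold of Schr\"odinger Operators with Brownian and Long Memory Fractional Brownian Perturbations}
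\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g$ be a fractional Brownian motion with Hurst index $H\in[1/2,1)$, and let $m>H$. We prove that the spectrum of $-\Delta+|x|^m+g(x)$, on the line or on the Dirichlet half-line, is number rigid if and only if $m\geq 2+2H$. In particular, the exponent in Djellouli's sufficient condition $m>3$ for Brownian perturbations cannot be lowered. For each $\alpha\in(1,2)$ we also obtain a heavy tailed $\alpha$-stable perturbation, with stationary but dependent increments, whose threshold is exactly Djellouli's exponent $2+2/\alpha$. To disprove rigidity we insert an eigenvalue by Darboux transformations, and use a Fisher information bound to show that the new potential has an absolutely continuous law. The argument needs no Markov property.
\end{abstract}

\section{Introduction}
A point process on $\R$ is number rigid when the points lying outside a bounded set reveal how many points lie inside it. The notion goes back to \cite{GP,HS}. For the eigenvalues of random Schr\"odinger operators, it has been established through determinantal structure \cite{Buf}, through Feynman--Kac formulas \cite{GGL,GGLL}, and most recently through a pathwise criterion of Djellouli \cite{Dj} that applies to heavy tailed noise.

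These results are sufficient conditions. In this paper we prove a matching necessary condition for the Brownian example of \cite{Dj}, and for a family of perturbations with long range correlations.

\subsection{Motivation and Set-Up}

\begin{definition}
A point process $\Pi$ on $\R$ is \emph{number rigid} if, for each bounded Borel set $B$, the count $\Pi(B)$ almost surely equals a measurable function of the restriction of $\Pi$ to $B^c$. It is \emph{deletion singular} if removing a nonempty finite set of its points always yields a law singular to that of $\Pi$.
\end{definition}

Let $D=\R$, or let $D=\R_+$ with the Dirichlet condition at $0$. For $m>0$ and a locally bounded $g$ with $g(x)=\mathrm{o}(|x|^m)$, the operator
\[L_g=-\Delta+|x|^m+g(x)\quad\text{on }L^2(D)\]
has compact resolvent. We write $\Pi_g$ for its eigenvalue process. Let $r_n$ and $\lambda_n$ be the eigenvalues of $L_0$ and $L_g$. The criterion \cite[Proposition 1.8]{Dj} gives number rigidity whenever $\sum_{i\le n}|\lambda_i-r_i|=\mathrm{o}(r_n)$ almost surely. It has the following consequence.

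\begin{prop}[{\cite[Proposition 2.1]{Dj}}]\label{prop:old}
If $g$ is a symmetric $\alpha$-stable L\'evy process, $0<\alpha\le2$, and $m>2+2/\alpha$, then $\Pi_g$ is number rigid.
\end{prop}

The proof uses only the growth rate of $g$, so one may wonder whether $2+2/\alpha$ is an artifact of the method. To show that it is not, one must rule out every measurable way of counting the hidden points.

The closest non-rigid operator that we know of in the literature is \cite[Example 2.28]{GGL}, a harmonic oscillator plus a random constant. That example relies on the spectrum being an arithmetic progression. Non-rigidity is also known for various lattices with independent perturbations \cite{PS,DG}. Neither mechanism applies to $L_g$, whose eigenvalues are dependent nonlinear functionals of $g$. The question of characterizing the confining potentials that give rigidity for a fixed noise is raised, for stationary Gaussian noise, in \cite[Section 2.6]{GGL}.

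\subsection{New Results}
Let $B^H$ be the two-sided fractional Brownian motion: the continuous centered Gaussian process with $B^H(0)=0$ and $\E(B^H(x)-B^H(y))^2=|x-y|^{2H}$.

\begin{theorem}\label{thm:main}
Let $1/2\le H<1$, $\sigma>0$, $m>H$ and $g=\sigma B^H$. The following hold for both choices of $D$.
\begin{enumerate}
\item[(i)] If $m\ge2+2H$, then $\Pi_g$ is number rigid.
\item[(ii)] If $m<2+2H$, then $\Pi_g$ is neither number rigid nor deletion singular. In fact, there are coupled random functions $g_1,g_2$, each with law absolutely continuous with respect to that of $g$, such that almost surely $\Pi_{g_1}$ equals $\Pi_{g_2}$ with its lowest point removed.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

For $m\le H$ the potential is unbounded below by the law of the iterated logarithm, so the theorem covers every confining exponent. The main contribution is (ii). In (i), the range $m>2+2H$ also follows from the method of \cite{Dj}. The endpoint uses the averaging over scales of \cite[Lemma 7.2]{HS} and \cite[Lemma 3.2]{GGLL}.

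\begin{remark}
The exponent has a simple explanation. A Darboux transformation \cite{Crum,Deift} inserts an eigenvalue and changes the potential by about $-m|x|^{m/2-1}$ on large scales. This tail has finite Cameron--Martin norm exactly when $m<2+2H$. However, the transformation is not a Cameron--Martin shift: it is nonlinear, and it reverses the sign of the noise on small scales. We therefore bound the Fisher information of the transformed law directly.

The passage from Fisher information to absolute continuity, by the logarithmic Sobolev inequality, is known from \cite{BR}. The Riccati equation was used as a change of variables for white noise in \cite{CM,QV}. Our energy estimate plays a role similar to the cancellations in Sobolev norms used for dispersive equations in \cite{Tz}.
\end{remark}

\begin{notation}
We put $\inn{x}=1+|x|$ and $\inn{f_1,f_2}=\int_\R f_1f_2$. The symbol $\lesssim$ denotes an inequality up to a constant factor, and $\asymp$ denotes a two-sided one.
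\end{notation}

\section{Applications}

\subsection{Schr\"odinger Operator with Brownian Perturbation}
Taking $H=1/2$ completes the case $\alpha=2$ of Proposition \ref{prop:old}.

\begin{corollary}
Let $g$ be a Brownian motion and $m>1/2$. Then $\Pi_g$ is number rigid if and only if $m\ge3$.
\end{corollary}

For instance, the harmonic oscillator plus a Brownian potential has a non-rigid spectrum, however small the nonzero coupling constant.

\subsection{Schr\"odinger Operator with Dependent Stable Perturbations}
Let $1<\alpha<2$. Let $A>0$ be independent of $B^{1/\alpha}$, with $\E e^{-uA}=e^{-u^{\alpha/2}}$, and put $S_\alpha=\sqrt{2A}\,B^{1/\alpha}$. This is a sub-Gaussian symmetric $\alpha$-stable process \cite{ST}. It is $1/\alpha$-self-similar and has stationary increments. Conditioning on $A$ gives
\[\E\exp\big(iu(S_\alpha(x)-S_\alpha(y))\big)=\exp(-|u|^\alpha|x-y|),\]
so each increment has the same law as the corresponding increment of the $\alpha$-stable L\'evy process.

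\begin{corollary}\label{cor:stable}
Let $1<\alpha<2$ and $m>1/\alpha$. Then $\Pi_{S_\alpha}$ is number rigid if and only if $m\ge2+2/\alpha$.
\end{corollary}
\begin{proof}
If $m\geq 2+2/\alpha$, the counting formula \eqref{eq:count} below does not depend on $\sigma$, so it remains valid when $\sigma=\sqrt{2A}$. Conversely, suppose that $\Pi_{S_\alpha}$ is rigid. By Fubini's theorem, for almost every value of $A$ its counting functions for the intervals $[-n,n]$, $n\in\mathbb N$, are all correct with conditional probability one. The coupling in Theorem \ref{thm:main}(ii) excludes this when $m<2+2/\alpha$.
\end{proof}

Thus, for $1<\alpha<2$, no argument that uses only growth, self-similarity, stationarity of increments and the laws of single increments can lower the exponent in Proposition \ref{prop:old}. We make no claim about the threshold of the L\'evy process itself when $\alpha<2$.

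\section{Proof of New Results}\label{sec:proofs}

We first prove (i). We then deduce (ii) from Proposition \ref{prop:ac}, which is proved in Sections \ref{sec:riccati}--\ref{sec:fisher}.

\subsection{Proof of Theorem \ref{thm:main}(i)}
Let $V$ be continuous with $|V(x)|\lesssim\inn{x}^q$, where $0\le q<m$. For small $t>0$ put $R=t^{-1/m}$ and $f(z)=\Tr e^{-tL_{zV}}$. By the Feynman--Kac formula and Jensen's inequality, $f$ extends to an entire function with
\[|f(z)|\le(4\pi t)^{-1/2}\int_\R e^{-t(|x|^m-|zV(x)|)}dx\lesssim R^{1+m/2}\qquad\text{for }|z|\le R^{m-q}.\]
Also $f'(0)=-t\int_DVp_t$, where $p_t(x)=e^{-tL_0}(x,x)\ge0$. Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
\Big|t\int_DVp_t\Big|\lesssim R^{1+q-m/2},\qquad |f(1)-f(0)-f'(0)|\lesssim R^{1+2q-3m/2}.
\end{equation}
Take $V=g$ and $q=1$. Since $m\ge3$, almost surely
\[\Tr e^{-tL_0}-\Tr e^{-tL_g}=\sigma\xi_t+\mathrm{o}(1)\quad\text{as }t\to0,\qquad \xi_t:=t\int_DB^Hp_t .\]
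The first bound in \eqref{eq:cauchy} with $V=|x|^H$ shows that $\xi_t$ is bounded in $L^2$. For fixed $y$ we have $|\E B^H(x)B^H(y)|\lesssim\inn{x}^{2H-1}$, so the same bound gives $|\E\,\xi_tB^H(y)|\lesssim R^{2H-m/2}\to0$. As $\xi_t$ lies in the closed span of the $B^H(y)$, it tends weakly to $0$ in $L^2$.

By the Banach--Saks theorem there are $t_j\to0$ such that $n^{-1}\sum_{j\le n}\xi_{t_j}\to0$ in $L^2$, hence almost surely along a deterministic sequence $n_k$. For bounded $B$ it follows that
\begin{equation}\label{eq:count}
\Pi_g(B)=\lim_{k\to\infty}\frac1{n_k}\sum_{j\le n_k}\Big(\Tr e^{-t_jL_0}-\int_{B^c}e^{-t_jx}\,d\Pi_g(x)\Big)\quad\text{a.s.}
\end{equation}
This proves (i).

\subsection{The Darboux Map}
From now on $H<m<2+2H$, and $\mu$ is the law of $g$ on the whole line, even when $D=\R_+$.

The spectral density of $g$ is a multiple of $|\xi|^{-2H-1}$. Let $\Lambda$ be the Fourier multiplier $c|\xi|^{2H+1}$, with $c$ chosen so that
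\[\E\big[\inn{g,\Lambda h}\,g(x)\big]=h(x)-h(0),\qquad \E\inn{g,\Lambda h}^2=\inn{h,\Lambda h}=:|h|_\cH^2\qquad(h\in C_c^\infty).\]
The function $\Lambda h$ has integral zero and is $\mathrm{O}(\inn{x}^{-2H-2})$. The Cameron--Martin space $\cH$ is the completion of $\{h-h(0):h\in C_c^\infty\}$ in this norm. Since $H\ge1/2$, the increments of $g$ are nonnegatively correlated. A signed sum of increments over a partition of an interval $I$ therefore has variance at most $\sigma^2|I|^{2H}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:bv}
\int_I|h'|\le\sigma|I|^H|h|_\cH .
\end{equation}

Fix a smooth odd function $\bar w$ with $\bar w(x)=x^{m/2}$ for $x\ge1$, and put $U=\bar w^2$. The function $U-|x|^m$ has compact support, vanishes at $0$, and has Fourier transform $\mathrm{O}(\inn{\xi}^{-m-1})$. It lies in $\cH$ because $m>H$. By the Cameron--Martin theorem, it suffices to prove (ii) with $U$ in place of $|x|^m$.

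Let $p$ be a large even integer depending only on $m$ and $H$, and put $\delta=2/p$ and $\beta=H-\delta$. Let $E$ be the separable Banach space of continuous functions with finite norm
\[\|Z\|_E^p=Z(0)^p+\iint\frac{(Z(x)-Z(y))^p}{|x-y|^{pH}}\frac{dx\,dy}{\inn{x}^2\inn{y}^2}.\]
Clearly $\E\|g\|_E^p<\infty$. The Garsia--Rodemich--Rumsey inequality \cite{GRR} gives
\begin{equation}\label{eq:holder}
|Z(x)-Z(y)|\lesssim\|Z\|_E\,R^{2\delta}|x-y|^\beta\qquad(\inn{x},\inn{y}\le R).
\end{equation}
Let $\bar\mu$ be the image of $\mu\otimes dc$ under $(g,c)\mapsto g+c$, and let $\fm=\bar\mu\otimes dt$ on $E\times\R$. For a differentiable Lipschitz function $F(Z,t)$ with bounded support, Gaussian integration by parts reads
\begin{equation}\label{eq:ibp}
\int\partial_uF\,d\fm=\int F\,\inn{Z,\Lambda u}\,d\fm\qquad(u\in C_c^\infty),
\end{equation}
where $\partial_u$ is the derivative in $Z$ in the direction $u$.

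To treat both domains at once, we set
\[(a,b)=(t,0)\ \text{ if }D=\R,\qquad (a,b)=(0,t)\ \text{ if }D=\R_+,\]
and fix a nonzero smooth $\theta\ge0$ supported in $[-1,0]$. Given $(Z,t)\in E\times\R$, let $\psi$ solve
\[\psi''=(U+Z)\psi,\qquad\psi(0)=1,\quad\psi'(0)=a.\]
Let $\cA$ be the set of $(Z,t)$ for which $\psi$ is positive and tends to infinity at both ends. On $\cA$ put $w=\psi'/\psi$, so that $w'+w^2=U+Z$, and define
\[T=T(Z,t)=Z-2w'+b\theta=2w^2-2U-Z+b\theta .\]

\begin{prop}\label{prop:ac}
The set $\cA$ is open. The image of $\fm|_\cA$ under $(Z,t)\mapsto T-T(0)$ is absolutely continuous with respect to $\mu$.
\end{prop}

\subsection{Proof of Theorem \ref{thm:main}(ii)}
When $(W-\lambda,t)\in\cA$, put $S_{\lambda,t}W=T(W-\lambda,t)+\lambda$. Then
\begin{equation}\label{eq:origin}
(S_{\lambda,t}W)(0)=2a^2+2\lambda-W(0).
\end{equation}
Write $\Sigma(W)$, $\Sigma_{\rm Dir}(W)$ and $\Sigma_{\rm Neu}(W)$ for the spectra of $-\Delta+U+W$ on $\R$, and on $\R_+$ with Dirichlet and Neumann conditions.

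For $\mathsf d=\partial_x-w$ we have $\mathsf d^*\mathsf d=-\Delta+U+W-\lambda$ and $\mathsf d\mathsf d^*=\mathsf d^*\mathsf d-2w'$. These operators have the same nonzero spectrum \cite{Deift}. Only the second has a kernel, and it is spanned by $1/\psi$. When $D=\R_+$ we apply this to the even extension of $W|_{\R_+}$, for which $\mathsf d$ exchanges even and odd functions. We obtain
\begin{align}
D=\R:&\quad\Sigma(S_{\lambda,t}W)=\Sigma(W)\cup\{\lambda\},\label{eq:line}\\
D=\R_+:&\quad\Sigma_{\rm Dir}(S_{\lambda,t}W)=\Sigma_{\rm Neu}(W),\qquad\Sigma_{\rm Neu}(S_{\lambda,t}W)=\Sigma_{\rm Dir}(W)\cup\{\lambda\}.\label{eq:half}
\end{align}
In each union, $\lambda$ is a new lowest point.

Call a random function \emph{typical} if its law is absolutely continuous with respect to $\bar\mu$. Let $W$ be typical, and suppose $(W-\lambda,t)\in\cA$ almost surely. Proposition \ref{prop:ac} has two consequences.
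\begin{enumerate}
\item[(F)] If $(\lambda,t)$ has a conditional density given $W$, then $S_{\lambda,t}W$ is typical. Indeed, the law of $(W-\lambda,t,\lambda)$ is absolutely continuous with respect to $\fm\otimes d\lambda$.
\item[(P)] If $t$ has a conditional density given $W$ and $\lambda=W(0)/2-a^2$, then the law of $S_{\lambda,t}W$ is absolutely continuous with respect to $\mu$. Indeed, $W-\lambda$ has the increments of $W$ and the value $W(0)/2+a^2$ at $0$. So $(W-\lambda,t)$ has a density with respect to $\fm$, and \eqref{eq:origin} vanishes.
\end{enumerate}

\emph{The line.} We claim that if $W(0)>0$ and $\lambda=W(0)/2-a^2$, then $(W-\lambda,a)\in\cA$ for all large $a$. For such $a$, the function $U+W-\lambda$ is positive everywhere. It is at least $a_*^2:=a^2+c$ on $[-r,r]$, where $c,r>0$ do not depend on $a$. Sturm comparison with $\cosh(a_*x)+(a/a_*)\sinh(a_*x)$ shows that $\psi>0$ on $[-r,r]$. It also gives $\pm\psi'(\pm r)>0$ once $\tanh(a_*r)>a/a_*$, which holds for large $a$. Convexity then proves the claim.

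Take a typical $W$ with $W(0)>0$. Draw $a$ from the standard Gaussian law conditioned on the nonempty open set where $a>0$ and $(W-\lambda,a)\in\cA$, with $\lambda=W(0)/2-a^2$. Put $g_1=S_{\lambda,a}W$. Keeping this $\lambda$, draw $a'>a$ in the same way subject to $(W-\lambda,a')\in\cA$. This is possible because $\cA$ is open.

By (F), $W_1=S_{\lambda,a'}W$ is typical, and $W_1(0)=2(a'^2-a^2)>0$. Construct $g_2$ from $W_1$ as $g_1$ was constructed from $W$. By (P), both $g_i$ have laws absolutely continuous with respect to $\mu$. By \eqref{eq:line}, $\Sigma(g_1)=\Sigma(W_1)$, and $\Sigma(g_2)$ has one additional lowest point.

\emph{The half-line.} Here $a=0$. By oscillation theory, $(W-\lambda,t)\in\cA$ whenever $\lambda$ lies strictly below the Neumann spectra of $-\Delta+U+W$ on both half-lines. If $t\ge0$, both Neumann spectra for $S_{\lambda,t}W$ lie in $[\lambda,\infty)$. We may therefore iterate with decreasing values of $\lambda$. At each step we use a fresh $t$, uniform on $(0,1)$, and omit it from the notation.

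Take a typical $W$ with $\inf(U+W)>W(0)/2+1$, for example $g$ plus a large enough random constant with a conditional density. Let $u_1,u_2$ be fresh uniform variables on $(0,1)$, and put
\begin{gather*}
\lambda_0=W(0)/2,\qquad\lambda_1=\lambda_0+u_1,\qquad\lambda_2=\lambda_1-u_2,\qquad\lambda_3=\lambda_2-u_1,\\
g_1=S_{\lambda_0}W,\qquad W_1=S_{\lambda_1}W,\qquad W_2=S_{\lambda_2}W_1,\qquad g_2=S_{\lambda_3}W_2 .
\end{gather*}
By (F), $W_1$ and $W_2$ are typical. By \eqref{eq:origin}, $\lambda_3=W_2(0)/2$, so (P) applies to $g_1$ and $g_2$. By \eqref{eq:half},
\[\Sigma_{\rm Dir}(g_2)=\Sigma_{\rm Neu}(W_2)=\Sigma_{\rm Dir}(W_1)\cup\{\lambda_2\}=\Sigma_{\rm Neu}(W)\cup\{\lambda_2\}=\Sigma_{\rm Dir}(g_1)\cup\{\lambda_2\}.\]

\emph{Conclusion.} If $\Pi_g$ were rigid, its counting functions for the intervals $[-n,n]$ would almost surely all be correct for both $\Pi_{g_1}$ and $\Pi_{g_2}$. For large $n$, these configurations agree outside $[-n,n]$ and have different counts inside, a contradiction. Moreover, the law of $\Pi_{g_1}$ is absolutely continuous with respect to both the law of $\Pi_g$ and the law of $\Pi_g$ without its lowest point. Those two laws are therefore not singular.

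\subsection{Estimates for the Riccati Equation}\label{sec:riccati}
We turn to Proposition \ref{prop:ac}. Fix $(Z_0,t_0)\in\cA$ and $\varrho\in(0,1]$, and put
\[\Theta(Z,t)=\big(\varrho^p-\|Z-Z_0\|_E^p-|t-t_0|^p\big)_+,\qquad\cO=\{\Theta>0\}.\]
Then $\fm(\cO)<\infty$. Implicit constants below may depend on $m,H,\sigma,p$ and $\cO$, but are uniform over $(Z,t)\in\cO$.

Let $\kappa(x)=\inn{x}^{m/2}$. An estimate \emph{at scale} $R\ge1$ concerns points of an interval on which $\inn{\cdot}\asymp R$, and we then write $\kappa=R^{m/2}$. We write $f_1\preceq f_2$ if $f_1\lesssim R^{C\delta}f_2$, with $C$ depending only on $m$ and $H$. We take $\delta$ so small that $H+2\delta<\min(m,1)$ and $\delta<m/2$. We also require that the finitely many negative powers of $R$ met below stay negative after these losses. Finally, put $\Psi(x,y)=\psi(x)^2/\psi(y)^2$.

\begin{lemma}\label{lem:riccati}
If $\varrho$ is small, then $\cO\subset\cA$. On $\cO$ we have $|w(x)|\lesssim\kappa(x)$, and $\sgn(x)w(x)\gtrsim\kappa(x)$ outside a fixed compact set. Moreover,
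\begin{equation}\label{eq:kernel}
\Psi(x,y)\lesssim e^{-c\kappa(y)|y-x|}\qquad\text{for $x$ between $0$ and $y$},
\end{equation}
and at scale $R$,
\begin{equation}\label{eq:w}
|w'(x)|\preceq\kappa^{-H}+\frac\kappa R,\qquad|w'(x)-w'(y)|\preceq\min(|x-y|,\kappa^{-1})^\beta+\frac{\kappa|x-y|}{R^2}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:holder}, we can choose $x_0\geq1$, independently of $\varrho$, so that $U/2\le U+Z\le2U$ for $|x|\ge x_0$. We can also require $\pm\psi'(\pm x_0)>0$ at the center of $\cO$. For small $\varrho$, continuous dependence gives $\psi\asymp1$ and $|w|\lesssim1$ on $[-x_0,x_0]$, with $\pm w(\pm x_0)\asymp1$. On $[x_0,\infty)$, small multiples of $\bar w$ are subsolutions of $w'+w^2=U+Z$ and large multiples are supersolutions. The left side is symmetric. This proves the assertions up to \eqref{eq:kernel}.

If $f,G$ are continuous and $f'+2wf=G'$ in distributions, then integration by parts gives
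\begin{equation}\label{eq:duhamel}
f(y)=\frac{f(0)+G(y)-G(0)}{\psi(y)^2}+\int_0^y2w(x)\Psi(x,y)\big(G(y)-G(x)\big)dx .
\end{equation}
The function $v=w-\bar w$ solves $v'+(w+\bar w)v=Z-\bar w'$, so $|v(x)|\lesssim\inn{x}^{H+\delta}/\kappa(x)$. Differentiating this equation gives $v''+2wv'=G'$, with $G(x)=Z(x)-\bar w'(x)-2\int_0^x\bar w'v$.

Since $m<2+2H$, we have $|\bar w''|+|\bar w'v|\lesssim\inn{x}^{H+\delta-1}$. Hence $|G(x)-G(y)|\lesssim R^{2\delta}|x-y|^\beta$ for $\inn{x},\inn{y}\lesssim R$. Now \eqref{eq:kernel} and \eqref{eq:duhamel} give $|v'|\preceq\kappa^{-H}$. For $|x-y|\le1/\kappa$ we then have
\[|v'(x)-v'(y)|\le|G(x)-G(y)|+2\Big|\int_x^ywv'\Big|\preceq|x-y|^\beta.\]
Adding $\bar w'$ yields \eqref{eq:w}.
\end{proof}

Using oriented integrals, define
\[Pf(y)=\int_0^y\Psi(x,y)f(x)\,dx,\qquad Qf(x)=\int_x^{\pm\infty}\Psi(x,y)f(y)\,dy\quad(\pm x>0).\]
By \eqref{eq:kernel}, both operators turn a bound $\inn{x}^q$ into a bound $C\inn{x}^q/\kappa(x)$, for $q\geq0$ in the case of $P$ and for all $q$ in the case of $Q$. A variation $(\dot Z,\dot t)$ of $(Z,t)$ produces
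\begin{equation}\label{eq:var}
\dot w=\dot a\,\psi^{-2}+P\dot Z,\qquad\dot T=4w\dot w-\dot Z+\dot b\,\theta .
\end{equation}
So $T(x)$ and its differential on $E\times\R$ are $\mathrm{O}(\inn{x}^{H+\delta})$. In particular, for $h\in C_c^\infty$ the function $\inn{T,\Lambda h}$ is bounded and differentiable on $\cO$, with bounded differential.

\subsection{Lifting a Cameron--Martin Direction}
We look for a variation of $(Z,t)$ that moves $T$ in a prescribed direction $h$, up to a constant. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For $N\ge1$ put $\chi_N=\chi(\cdot/N)$, so that $|\chi_N|_\cH\asymp N^{-H}$. For smooth $h$ supported in $[-N,N]$, define
\begin{gather*}
\ell_1=\frac{\int_Dh\psi^{-2}}{\int_D\chi_N\psi^{-2}},\qquad\ell_2=\frac{\int_\R(h-\ell_1\chi_N)\psi^{-2}}{\int_\R\theta\psi^{-2}},\qquad k=h-\ell_1\chi_N-\ell_2\theta,\\
\eta(x)=\psi(x)^2\int_x^\infty k\psi^{-2},\qquad X=2w\eta+\eta',\qquad X_0=\eta(0)+\ell_2 .
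\end{gather*}
All these objects are linear in $h$. Since $\int_\R k\psi^{-2}=0$, we have $\eta=Qk$, and $\eta$ is supported in $[-2N,2N]$. Also
\[k=2w\eta-\eta',\qquad X=4w\eta-k=k+2\eta'.\]
If $D=\R$ then $\ell_2=0$, and if $D=\R_+$ then $\eta(0)=0$. In both cases the variation $(\dot Z,\dot t)=(X,X_0)$ has $\dot a=\eta(0)$ and $\dot b=\ell_2$. By \eqref{eq:var} it gives $\dot w=\eta$ and
\begin{equation}\label{eq:lift}
\dot T=h-\ell_1\chi_N .
\end{equation}

Fix an even probability density $\rho\in C_c^\infty$ and put $\rho_\eps=\eps^{-1}\rho(\cdot/\eps)$ for $\eps\le1$. In the next two lemmas, implicit constants do not depend on $h$, $N$ or $\eps$.

\begin{lemma}\label{lem:field}
Suppose $|h|_\cH=1$. The following hold on $\cO$.
\begin{enumerate}
\item[(a)] $|\ell_1-h(0)|+|\ell_2|+|k|_\cH+|X_0|+|\partial_tX_0|\lesssim1$.
\item[(b)] We have $\eta'=Qk'-2Q(w'\eta)$. On an interval $I$ at scale $R$,
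\[|\eta|\lesssim\frac{R^H}\kappa,\qquad\int_I|Qk'|\lesssim\frac{R^H}\kappa,\qquad|Q(w'\eta)|\preceq\Big(\kappa^{-H}+\frac\kappa R\Big)\frac{R^H}{\kappa^2}.\]
\item[(c)] The functions $k$ and $X$ are $\mathrm{O}(1)$ at $0$, and are $H$-H\"older on $\R$ with constant $\mathrm{O}(1)$. In particular $\|\rho_\eps*X\|_E\lesssim1$.
\item[(d)] For fixed $h$ and $N$, the quantity $\mathrm{tr}_\eps=\int\partial_{\rho_\eps(\cdot-x)}X(x)\,dx$ converges boundedly as $\eps\to0$. Its limit is $\mathrm{O}(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:bv}, $|h(x)-h(0)|\lesssim|x|^H$, and so $|h(0)|\lesssim N^H$. The number $\ell_1-h(0)$ is the average of $h-h(0)$ over $D$ with the rapidly decaying weight $\chi_N\psi^{-2}$. It is therefore $\mathrm{O}(1)$. Since $h-\ell_1\chi_N=(h-\ell_1)\chi_N$, the bounds on $\ell_2$, $|k|_\cH$ and $X_0$ follow.

The variation of $\psi(x)^{-2}$ is $-2\psi(x)^{-2}\int_0^x\dot w$, and $|\dot w|\lesssim|\dot a|+\|\dot Z\|_\infty$. Differentiating the same averages gives $|\partial_tX_0|\lesssim1$ and
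\begin{equation}\label{eq:dl}
|\partial_u\ell_1|+|\partial_u\ell_2|\lesssim\|u\|_\infty .
\end{equation}

(b) The compactly supported function $\eta'$ solves $2w\eta'-\eta''=k'-2w'\eta$, which gives the identity. By (a) and \eqref{eq:bv}, $|k(x)|\lesssim\inn{x}^H$ and $\int_{I'}|k'|\lesssim|I'|^H$ for every interval $I'$. The three bounds now follow from \eqref{eq:kernel} and \eqref{eq:w}.

(c) The claim for $k$ has just been shown. The same estimates give $|Qk'|\lesssim\kappa^{-H}$. They also give $|w'\eta|\lesssim\kappa^{1-H}$, because the factors $R^{H-m}$ and $R^{H-1}$ absorb the loss $R^{C\delta}$. Hence $|\eta'|\lesssim\kappa^{-H}$ and $|(w\eta)'|\lesssim\kappa^{1-H}$.

Let $|x|\le|y|$. If $|x-y|\ge1/\kappa(x)$, use the first of these bounds. Otherwise use the second, together with $\eta'=2w\eta-k$. In both cases $|\eta'(x)-\eta'(y)|\lesssim|x-y|^H$, which proves the claim for $X=k+2\eta'$.

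(d) Differentiating $k=2w\eta-\eta'$ gives $\partial_u\eta=Q(\partial_uk-2\eta Pu)$. Therefore
\[\partial_uX=4\eta Pu-8wQ(\eta Pu)-(\partial_u\ell_1)(4wQ-1)\chi_N-(\partial_u\ell_2)(4wQ-1)\theta .\]
The operator $4wQ-1$ is bounded on $L^\infty$. By \eqref{eq:dl}, the last two terms contribute $\mathrm{O}(1)$ to $\mathrm{tr}_\eps$. These contributions converge, since $u\mapsto\partial_u\ell_j$ is integration against a bounded, compactly supported function.

Now let $u=\rho_\eps(\cdot-x)$ with $x>0$. As $\eps\to0$ we have $Pu(x)\to1/2$, and $Pu(y)\to\Psi(x,y)$ for $y>x$, boundedly. The integral over $x>0$ of the first two terms thus tends to
\[\int_0^\infty\eta(y)\Big(2-8\int_0^yw(x)\Psi(x,y)^2dx\Big)dy=2\int_0^\infty\eta\,\psi^{-4},\]
where we used $\partial_x\Psi^2=4w(x)\Psi^2$. The negative half-line contributes $-2\int_{-\infty}^0\eta\psi^{-4}$ in the same way. Both are $\mathrm{O}(1)$.
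\end{proof}

\subsection{The Energy Estimate}
Formally, the following quantity is the derivative of $\frac12|Z|_\cH^2-\frac12|Z-2w'|_\cH^2$ along $(X,X_0)$:
\[\cE_\eps(h)=\inn{Z,\Lambda\rho_\eps*X}-\inn{Z-2w',\Lambda\rho_\eps*k}.\]

\begin{lemma}\label{lem:energy}
There are functions $\Xi_\eps$ on $\cO$, not depending on $h$ or $N$, such that $|\cE_\eps(h)|\le\Xi_\eps|h|_\cH$ and $\sup_\eps\|\Xi_\eps\|_{L^2(\cO,\fm)}<\infty$.
\end{lemma}
\begin{proof}
Let $|h|_\cH=1$. The odd kernel $K=(\Lambda\rho_\eps)'$ satisfies
\begin{equation}\label{eq:K}
|K(s)|\lesssim|s|^{-2H-3},\qquad\Big|\int_0^rs^jK(s)\,ds\Big|\lesssim r^{j-2H-2}\quad(j=1,3,\ r>0).
\end{equation}
By scaling it suffices to check this for $\eps=1$. Then $K$ is bounded and has the stated decay, so only $r\ge1$ needs attention. The Fourier transform of $K$ vanishes to order $2H+2$ at $0$. Hence $\int_0^\infty s^jK=0$, and the bound follows from the decay, except when $j=3$ and $H=1/2$. In that case $K$ has compact support and the bound is immediate.

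\emph{Step 1: a cancellation.} Substitute $Z=w^2-U+w'$, $X=2w\eta+\eta'$ and $k=2w\eta-\eta'$. Integrating by parts and using $\int K=0$ gives
\begin{align*}
\cE_\eps(h)&=2\inn{w^2-U,K*\eta}-4\inn{w,K*(w\eta)}\\
&=2\int\eta(x)\int K(s)\Big[\big(w(x+s)-w(x)\big)^2-U(x+s)\Big]ds\,dx .
\end{align*}
The integrals converge absolutely because $m<2H+2$.

Take a smooth partition of unity subordinate to the intervals $I=[-2,2]$, with $R=1$, and $I=\pm[R/2,2R]$, with $R=2,4,8,\dots$. Its members $\zeta$ can be chosen with $|\zeta'|\lesssim1/R$. It suffices to bound the contribution of each $\zeta\eta$ by a function, not depending on $h$ or $N$, whose $L^2$ norm is at most a constant times a fixed negative power of $R$.

The range $|s|>R/8$ contributes $\mathrm{O}(R^{m-2H-2})$ to the inner integral. So does the term $U(x+s)$ on $|s|\le R/8$, by \eqref{eq:K} and Taylor's formula with fifth order remainder. Since $\int|\zeta\eta|\lesssim R^{1+H}/\kappa$, these terms contribute $\mathrm{O}(R^{m/2-1-H})$, which is a negative power.

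As $K$ is odd, what remains is $-2\int(\zeta\eta)'J$, where
\[J(y)=\int_0^{R/8}K(s)\int_{y-s}^y\big(w(x+s)-w(x)\big)^2dx\,ds=\int_0^{R/8}s^3K(s)\int_{[0,1]^3}w'(y+s_1)w'(y+s_2)\,du\,ds .\]
Here $u=(u_0,u_1,u_2)$ and $s_i=s(u_i-u_0)$. With $d_s(y)=w'(y+s)-w'(y)$, this becomes
\begin{equation}\label{eq:J}
J(y)=c_R\,w'(y)^2+\int_0^{R/8}s^3K(s)\int_{[0,1]^3}\big[w'(y+s_1)d_{s_2}(y)+w'(y)d_{s_1}(y)\big]du\,ds,
\end{equation}
where $|c_R|\lesssim R^{1-2H}$ by \eqref{eq:K}.

\emph{Step 2: pathwise bounds.} Since $1/2\le H<1$,
\begin{equation}\label{eq:total}
\kappa^{-H}R^{1-2H}+\int_0^Rs^{-2H}\min(s,\kappa^{-1})^\beta ds\preceq\kappa^{H-1}.
\end{equation}
So \eqref{eq:w} and \eqref{eq:J} give $|J|\preceq(\kappa^{-H}+\kappa/R)(\kappa^{H-1}+\kappa R^{-2H})$ on $I$. That is,
\begin{equation}\label{eq:four}
\frac{R^H}{\kappa}\sup_I|J|\preceq R^{H-m}+(\kappa R)^{-H}+(\kappa R)^{H-1}+R^{m/2-1-H}.
\end{equation}
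All four terms are negative powers of $R$, precisely because $H<m<2+2H$. Now
\[(\zeta\eta)'=\zeta'\eta+\zeta Qk'-2\zeta Q(w'\eta).\]
By Lemma \ref{lem:field}(b), the first two terms have $L^1$ norm $\lesssim R^H/\kappa$, so \eqref{eq:four} handles them. The third has $L^1$ norm $\preceq R^H/\kappa$ if $R$ is bounded or if $\kappa^{1+H}\ge R$. This already proves the lemma when $m\ge2/(1+H)$.

It remains to bound $\int\zeta JQ(w'\eta)$ when $R$ is large and
\[\gamma:=\kappa^{1+H}/R<1 .\]
By symmetry we take $I=[R/2,2R]$. The integrand is essentially cubic in the increments of $Z$, and we now exploit its oscillation.

\emph{Step 3: a cubic estimate.} Put $\tau=R^\delta/\kappa\le1$ and $\|u\|_R=\sup_I|u|+R^\beta[u]_{C^\beta(I)}$. This norm is submultiplicative. By an \emph{increment of length} $l\le\tau$ we mean a function $\Delta(y)=Z(y+r+l)-Z(y+r)$, with deterministic $l>0$ and $|r|\le R$. We claim that for any three increments there is a function $\Xi$ of $Z$ such that
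\begin{equation}\label{eq:cubic}
\Big|\int_Iu\,\Delta_1\Delta_2\Delta_3\Big|\le\Xi\,\|u\|_R\ \text{ for all }u,\qquad\|\Xi\|_{L^2(\cO)}\preceq(l_1l_2l_3)^HR\gamma .
\end{equation}
Since $Z(0)$ and $t$ are bounded on $\cO$, we may compute norms under $\mu$.

For an interval $I'=[x,x']$ let $\Phi(I')=\int_{I'}\Delta_1\Delta_2\Delta_3$. In Wick's formula for $\E\Phi(I')^2$, each pairing joins some $\Delta_i(y)$ from the first factor to some $\Delta_j(y')$ from the second, because three is odd. Bound the other two covariances by Cauchy--Schwarz. The covariance of $\Delta_i(y)$ and $\Delta_j(y')$ is nonnegative. Its integral over $I'\times I'$ is at most $\sigma^2l_il_j|I'|^{2H}$, because
\[\int_{I'}\Delta_i=\int_0^{l_i}\big(Z(x'+r_i+s)-Z(x+r_i+s)\big)ds .\]
Together with the trivial bound, this gives
\[\|\Phi(I')\|_2\lesssim(l_1l_2l_3)^H|I'|\min(1,\tau/|I'|)^{1-H}\le(l_1l_2l_3)^H|I'|\,(\tau/|I'|)^{1-H-2\delta}.\]
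Let $\mathcal D_j$ be the partition of $I$ into $2^j$ equal intervals. Telescoping the averages of $u$ over these partitions proves the first part of \eqref{eq:cubic}, with
\[\Xi=C\sum_{j\ge0}2^{-j\beta}\sum_{I'\in\mathcal D_j}|\Phi(I')| .\]
The series converges in $L^2$ since $1-H-2\delta<\beta$, and $\|\Xi\|_2\preceq(l_1l_2l_3)^HR(\kappa R)^{H-1}$. Finally $(\kappa R)^{H-1}\le\gamma$, because $R^H\le\kappa^2$. This proves \eqref{eq:cubic}.

\emph{Step 4: reduction to increments.} Say that a function $f$ on $I$, depending on $(Z,t)\in\cO$, has \emph{size} $M$ if
\[f=\int q_\omega\Delta_\omega\,\nu(d\omega)+e,\qquad\|q_\omega\|_R\preceq1,\quad\int l_\omega^\beta\,\nu(d\omega)\preceq M,\quad|e|\preceq M\gamma .\]
Here $\nu$ is a deterministic positive measure, and $\Delta_\omega$ is an increment of length $l_\omega$. By \eqref{eq:holder}, the integral is then $\preceq M$ in absolute value.

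If $f_1,f_2,f_3$ have sizes $M_1,M_2,M_3$, then \eqref{eq:cubic} holds for $f_1f_2f_3$, with $M_1M_2M_3$ in place of $(l_1l_2l_3)^H$. Indeed, the terms containing an error $e$ are bounded pointwise. In the remaining term we absorb the coefficients $q_\omega$ into $u$ and apply Minkowski's inequality.

The identity $w^2=U+Z-w'$, together with \eqref{eq:holder} and \eqref{eq:w}, gives $\|w^2\|_R\preceq\kappa^2$. As $w\asymp\kappa$, it follows that $w/\kappa$, $\kappa/w$ and $y\mapsto\Psi(y,y+l)$, for $0\le l\le\tau$, all have norm $\preceq1$. The same holds after a translation by at most $R/4$. Apply \eqref{eq:duhamel} with $f=w'$ and $G=U+Z$. By \eqref{eq:kernel},
\[w'(y)=\int_0^\tau2w(y-l)\Psi(y-l,y)\big(Z(y)-Z(y-l)\big)dl+\mathrm{O}(\kappa/R).\]
Since $\kappa/R=\kappa^{-H}\gamma$, the function $w'(\cdot+s)$ has size $\kappa^{-H}$ for $|s|\le R/8$. Next,
\[d_s(y)=Z(y+s)-Z(y)-2\int_0^sw(y+r)w'(y+r)\,dr+\mathrm{O}(|s|\kappa^2/R),\]
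so $d_s$ has size $|s|^\beta$ when $|s|\le1/\kappa$. Hence $d_s$ has size $\min(|s|,\kappa^{-1})^\beta$ for all $|s|\le R/8$.

By \eqref{eq:J} and \eqref{eq:total}, $J$ is therefore a deterministic superposition of products $f_1f_2$, in which the total weight of $M_1M_2$ is $\preceq\kappa^{-1}$. Up to an error smaller than any power of $R$,
\[\int\zeta JQ(w'\eta)=\int_0^\tau\!\!\int_Iu_r(y)J(y)w'(y+r)\,dy\,dr,\qquad u_r(y)=\zeta(y)\Psi(y,y+r)\eta(y+r).\]
Lemma \ref{lem:field}(c) and $\eta=(k+X)/(4w)$ give $\|u_r\|_R\preceq R^H/\kappa$. The last integral is thus bounded by a function, not depending on $h$ or $N$, whose $L^2$ norm is
\[\preceq\tau\cdot\frac{R^H}{\kappa}\cdot\kappa^{-1}\cdot\kappa^{-H}\cdot R\gamma\preceq R^{H-m}.\]
This is again a negative power of $R$, which completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ac}}\label{sec:fisher}
Lemma \ref{lem:riccati} shows that $\cA$ is open. By separability, countably many balls $\cO$ cover it. We may therefore assume $\fm(\cO)>0$ and work under the probability measure $\mathbb Q$ proportional to $\Theta^2\fm$.

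Apply the Gram--Schmidt process for $|\cdot|_\cH$ to a dense sequence in $C_c^\infty$, and call the result $h_1,h_2,\dots$. Put $Y_i=\inn{T,\Lambda h_i}$. Fix $n$, write $Y=(Y_1,\dots,Y_n)$, and let $f\in C_c^\infty(\R^n;\R^n)$. Take $N$ so large that $h_1,\dots,h_n$ are supported in $[-N,N]$.

For $h=h_i$ put $F=\Theta^2f_i(Y)$, and let $\nabla_\eps$ denote the derivative in the direction $(\rho_\eps*X,X_0)$. Apply \eqref{eq:ibp} to the function $F\cdot X(x)$ with $u=\rho_\eps(\cdot-x)$, and integrate over $x$. Integrating by parts in $t$ as well, we obtain
\begin{equation}\label{eq:main}
\int\nabla_\eps F\,d\fm=\int F\,\Big(\inn{T-b\theta,\Lambda\rho_\eps*k}+\cE_\eps(h)-\mathrm{tr}_\eps-\partial_tX_0\Big)d\fm .
\end{equation}
Let $\eps\to0$. Then $\rho_\eps*X\to X$ in $E$, so by \eqref{eq:lift} we have the bounded limits
\begin{align*}
\nabla_\eps Y_j&\to\mathbf 1_{\{i=j\}}-\ell_1\inn{\chi_N,\Lambda h_j},\\
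\inn{T-b\theta,\Lambda\rho_\eps*k}&\to Y_i-\ell_1\inn{T,\Lambda\chi_N}-\ell_2\inn{T,\Lambda\theta}-b\inn{\theta,\Lambda k}.
\end{align*}
The two terms involving $\chi_N$ vanish uniformly as $N\to\infty$. Indeed, $\ell_1$ stays bounded for fixed $h$, while $|\chi_N|_\cH\lesssim N^{-H}$ and $|\inn{T,\Lambda\chi_N}|\lesssim N^{\delta-H}$.

Every other error term in \eqref{eq:main} is $f_i(Y)$ times a linear function of $h_i$. Summing over $i$ amounts to evaluating that function at $h=\sum_if_i(Y)h_i$, and $|h|_\cH=|f(Y)|$. By Lemma \ref{lem:field}, $|\nabla_\eps\Theta^2|\lesssim\Theta|h|_\cH$. By the same lemma, the limit of $\mathrm{tr}_\eps$, the term $\partial_tX_0$, and the terms containing $\ell_2$ and $b$ are all $\mathrm{O}(|h|_\cH)$. Lemma \ref{lem:energy} controls $\cE_\eps$. The Cauchy--Schwarz inequality on $\cO$ now yields
\[\big|\E_{\mathbb Q}[\operatorname{div}f(Y)-Y\cdot f(Y)]\big|\le C\big(\E_{\mathbb Q}|f(Y)|^2\big)^{1/2},\]
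where $C$ does not depend on $n$ or $f$.

By the Riesz representation theorem, the law $\nu_n$ of $Y$ has distributional gradient $(V_n(y)-y)\nu_n$, with $\|V_n\|_{L^2(\nu_n)}\le C$. So $\nu_n$ has a density $\varphi_n\in W^{1,1}_{\rm loc}$ with respect to the standard Gaussian measure $\mathcal N_n$, and $\nabla\varphi_n=V_n\varphi_n$. Gross's logarithmic Sobolev inequality \cite{Gross} gives
\[\int\varphi_n\log\varphi_n\,d\mathcal N_n\le\frac12\int\frac{|\nabla\varphi_n|^2}{\varphi_n}\,d\mathcal N_n\le\frac{C^2}2 .\]
The martingale $(\varphi_n)$ is therefore uniformly integrable. Hence the law of $(Y_i)_{i\ge1}$ is absolutely continuous with respect to that of the i.i.d.\ Gaussian sequence $(\inn{g,\Lambda h_i})_{i\ge1}$.

Finally, consider the Borel map $W\mapsto(\inn{W,\Lambda h_i})_{i\geq1}$ on the continuous functions with $W(0)=0$ and $W(x)=\mathrm{O}(\inn{x}^{H+\delta})$. It sends $T-T(0)$ to $(Y_i)$. It is injective: if all coordinates vanish, the Fourier transform of $W$ is supported at $0$, so $W$ is a polynomial of sublinear growth and must be zero. By the Lusin--Souslin theorem the map has a Borel inverse on its Borel image. The law of $T-T(0)$ under $\mathbb Q$ is therefore absolutely continuous with respect to $\mu$. This proves Proposition \ref{prop:ac}, and with it Theorem \ref{thm:main}.

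\end{document}
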